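# Thinning the Bethe Approximation: How Many Edges of an Ising Model Must Be Kept

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation searches for stationary points of the Bethe free energy, and the cost of an iteration grows with the number of edges. Leisenberger, Pernkopf and Knoll showed that deleting one edge of an Ising model changes this function, in the maximum norm, by exactly the strength of that edge. We treat the removal of arbitrarily many edges, allow the remaining ones to be reweighted, and determine up to constant factors how many must remain. For $N$ variables and total coupling strength $L$, a maximum error of $\varepsilon L$ takes $\Theta(N/\varepsilon^2+L/\varepsilon)$ edges in the worst case. For the Bethe partition function, the $L$ in this count is replaced by the frustration of the model. Every attractive model has a single reweighted subgraph with $O(N/\varepsilon^2)$ edges that reproduces its Bethe partition function for all local fields and all temperatures, up to a change of temperature by a factor $1\pm\varepsilon$. A connected frustrated model cannot lose even one edge in this sense.

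## 1 INTRODUCTION

Belief propagation (BP) is a standard tool for approximate inference in graphical models. Its fixed points are the stationary points of the Bethe free energy (Yedidia et al., 2005). The effect of simplifying a model can therefore be studied by asking how this function responds.

Leisenberger et al. (2022) answered this question for one edge. Their main theorem states that deleting an edge with coupling $J_{ij}$ changes the Bethe free energy by exactly $|J_{ij}|$ in the $L^\infty$-norm. The logarithm of the Bethe partition function thus moves by at most this amount. In attractive models these errors add up. If the couplings are equal and have total strength $L$, an error of $\varepsilon L$ pays for only an $\varepsilon$-fraction of the edges, so a dense graph stays dense.

Reweighting the remaining edges is the natural remedy. It works for the exact partition function, because the energy is linear in the couplings and is preserved by a cut sparsifier. The Bethe free energy, however, contains one mutual information term for each edge, and this term does not scale with the coupling. An arbitrarily accurate cut sparsifier can change the logarithm of the Bethe partition function by an amount proportional to the number $N$ of variables (Sec. 4.1).

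In this work we control this nonlinearity. The main tool is an inequality at the local minima of the Bethe free energy of an attractive model: within any set of nodes, the edge covariances sum to at most the node variances. We answer three questions.

(i) *What does it cost to delete a set of edges?* We determine the $L^\infty$-error within a factor of two for every set. The single-edge theorem is a special case (Theorem 1).

(ii) *How many edges are needed if reweighting is allowed?* For error $\varepsilon L$, the Bethe free energy needs $O(N/\varepsilon^2+L/\varepsilon)$ edges. The Bethe partition function needs $O(N/\varepsilon^2+\phi/\varepsilon)$, where $\phi$ measures frustration. Both counts are optimal (Theorems 2 and 4).

(iii) *When does one sparse graph serve for all fields and temperatures?* Without frustration, $O(N/\varepsilon^2)$ edges always suffice (Theorem 3). In a connected frustrated model, every edge is needed (Theorem 5).

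Sec. 2 fixes notation and reviews earlier work. Sec. 3 states our results, Sec. 4 illustrates them, and Sec. 5 concludes. Appendix A contains the proofs and Appendix B the results that we quote.

## 2 BACKGROUND

This section recalls the Ising model, BP and the Bethe approximation, and then places our results in the literature.

### 2.1 PROBABILISTIC GRAPHICAL MODELS

An Ising model on the nodes $\mathbf X=\{1,\dots,N\}$ is the distribution
$$P(x)=\frac1{\mathcal Z}\exp\Big(\sum_{(i,j)}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x\in\{\pm1\}^N,$$
where the first sum runs over unordered pairs. The edge set $\mathbf E(J)$ consists of the pairs with $J_{ij}\ne0$. We write $L=\|J\|_1=\sum_{(i,j)}|J_{ij}|$.

A configuration $x$ *violates* an edge if $J_{ij}x_ix_j<0$. The *frustration* is
$$\phi=\min_x\sum_{(i,j)\text{ violated by }x}|J_{ij}|.$$
A model is *balanced* if $\phi=0$ and *frustrated* otherwise. It is *attractive* if $J\ge0$, and *unidirectional* if in addition all fields have the same sign.

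Flipping variable $i$ exchanges its two states and reverses the signs of $\theta_i$ and of all $J_{ij}$. This is only a relabeling, both of the model and of its Bethe approximation. Flips make any balanced model attractive.

### 2.2 BELIEF PROPAGATION

With messages written as fields, the BP update and the estimate of $\mathbb E[X_i]$ are
$$u_{i\to j}\leftarrow\operatorname{artanh}\Big(\tanh J_{ij}\,\tanh\Big(\theta_i+\sum_{k\in\mathcal N(i)\setminus j}u_{k\to i}\Big)\Big),\qquad m_i=\tanh\Big(\theta_i+\sum_{k\in\mathcal N(i)}u_{k\to i}\Big).\tag1$$
Here $\mathcal N(i)$ is the set of neighbors of $i$. For attractive models, the *all-plus initialization* is $u_{i\to j}=J_{ij}$.

### 2.3 BETHE APPROXIMATION

Each node carries a pseudo-marginal $q_i\in[0,1]$ for the state $+1$, with entropy $\mathcal S_i$. We put $m_i=2q_i-1$ and $v_i=q_i(1-q_i)$. Each edge carries a nonnegative table
$$(P_{++},P_{+-},P_{-+},P_{--})=(\xi_{ij},\ q_i-\xi_{ij},\ q_j-\xi_{ij},\ 1+\xi_{ij}-q_i-q_j).$$
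These choices form the closed local polytope. Let $I_{ij}$ be the mutual information of the table, and let $p_{ij}$ be the probability that it assigns to violating the edge. The Bethe free energy is
$$\mathcal F_B=-\|J\|_1+\sum_{(i,j)}\big(2|J_{ij}|\,p_{ij}+I_{ij}\big)-\sum_i(\theta_im_i+\mathcal S_i).\tag2$$
The Bethe partition function is defined by $\log\mathcal Z_B(J,\theta)=-\min\mathcal F_B$.

Each $\xi_{ij}$ can be optimized separately. For an edge with coupling $K$, let
$$g_K(q_i,q_j)=\min_{\xi_{ij}}\big(2|K|\,p_{ij}+I_{ij}\big),\qquad\text{and put}\qquad G_J(q)=\sum_{(i,j)}g_{J_{ij}}(q_i,q_j).\tag3$$
For $0<q_i,q_j<1$, the minimizer $\xi^*_{ij}$ is unique. Its table is positive and satisfies (Welling and Teh, 2001)
$$P_{++}P_{--}=e^{4K}P_{+-}P_{-+}.\tag4$$
This leaves a continuous function on the *Bethe box* $\mathbb B=[0,1]^N$:
$$\mathcal F_B^{J,\theta}(q)=-\|J\|_1+G_J(q)-\sum_i(\theta_im_i+\mathcal S_i).\tag5$$

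### 2.4 RELATED WORK

The closest work is Leisenberger et al. (2022), which introduced the Bethe free energy difference and computed its $L^\infty$-norm for one edge. Earlier, Choi and Darwiche (2008) recovered the Bethe approximation by deleting edges and correcting for them. Riedel et al. (2010) selected factors to ignore by means of an approximate divergence. Both approaches use beliefs computed for the given fields.

Cut sparsifiers are due to Benczúr and Karger (1996). Batson et al. (2012) reduced their size to $O(N/\varepsilon^2)$, which is optimal (Andoni et al., 2016; Carlson et al., 2019). Jain et al. (2018) observed that the exact and the mean-field free energy are Lipschitz in the cut norm of the couplings. Recently, Basu et al. (2026) sparsified quantum Hamiltonians. Feng et al. (2026) approximated zero-field ferromagnets with a constant coupling, in total variation, by contracting highly connected subgraphs. None of these results concerns the Bethe free energy, and we know of no earlier guarantee for it under reweighted sparsification.

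The Hessian of the Bethe free energy was studied by Watanabe and Fukumizu (2009), who related it to non-backtracking walks, and by Weller and Jebara (2013, 2014). Our Lemma 3 is a second-order argument in this tradition.

We borrow three further devices. Lemma 2 uses the threshold rounding behind the extension of Lovász (1983). Theorem 2 uses the sampling rule of Arora et al. (2006). Theorem 4 uses the row-norm inequality of Littlewood (1930).

## 3 THEORETICAL ANALYSIS

We first specify what a sparse model should preserve. We then collect the properties of the edge terms that we need, and finally state the main results. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 PROBLEM SPECIFICATION

A *reweighted subgraph* of $J$ is a coupling vector $J'$ with $\mathbf E(J')\subseteq\mathbf E(J)$. It is chosen without knowledge of the fields, and the fields are not modified. The Bethe free energy difference
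$$\Delta\mathcal F_B(J,J')=\mathcal F_B^{J,\theta}-\mathcal F_B^{J',\theta}$$
does not depend on $\theta$. Our first error measure is its $L^\infty$-norm on $\mathbb B$. This norm is an upper bound on our second measure,
$$\operatorname{err}(J,J')=\sup_{\theta\in\mathbb R^N}\big|\log\mathcal Z_B(J,\theta)-\log\mathcal Z_B(J',\theta)\big|.$$

For strong couplings, an error of $\varepsilon L$ is still large. We therefore also consider a requirement that does not depend on the scale of $J$. Let
$$\Psi(J,\theta)=\|J\|_1-\log\mathcal Z_B(J,\theta).$$
This is the minimal Bethe free energy when each pairwise potential is normalized to have maximum one. By (2), the map $\beta\mapsto\Psi(\beta J,\theta)$ is a minimum of nondecreasing affine functions on $\beta\ge0$. It is therefore concave and nondecreasing.

We call a reweighted subgraph $J'$ an *$\varepsilon$-Bethe sparsifier* of $J$ if
$$\Psi\big((1-\varepsilon)\beta J,\theta\big)\le\Psi(\beta J',\theta)\le\Psi\big((1+\varepsilon)\beta J,\theta\big)\qquad\text{for all }\beta\ge0,\ \theta\in\mathbb R^N.\tag6$$

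### 3.2 THE BETHE ENERGY DIFFERENCE

For one edge with coupling $K$, let $c_K=\xi^*_{ij}-q_iq_j$ be the covariance of the optimal table. Let
$$D_{ij}=q_i+q_j-2q_iq_j=v_i+v_j+(q_i-q_j)^2\tag7$$
be the probability that two independent variables with these marginals disagree. Deleting the edge gives the energy difference $g_K-|K|$. We split it into a mean-field term and a remainder $r_K$:
$$g_K-|K|=-Km_im_j-r_K.\tag8$$

**Lemma 1.** *Let $q_i,q_j\in[0,1]$.*

*(a) We have $Kc_K\ge0$ and $|c_K|\le\frac14\tanh|K|$. If $0<q_i,q_j<1$, then $|c_K|<\min(v_i,v_j)$.*

*(b) We have $0\le g_K\le2|K|$ and $0\le r_K\le\min\{\log\cosh K,\ 4|Kc_K|\}$. At the corners $r_K=0$, and at $(\frac12,\frac12)$ we have $r_K=\log\cosh K$.*

*(c) If $K\ge0$, then $g_K\ge2K|q_i-q_j|+c_K$.*

*(d) If $a,b\ge0$, then*
$$g_b\ \le\ g_b+2a(D_{ij}-2c_{a+b})\ \le\ g_{a+b}\ \le\ g_b+2aD_{ij}.$$

For a given model we write $c_{ij}$ and $r_{ij}$ for these quantities on the pair $(i,j)$. Both vanish if the pair is not an edge. By Lemma 1, the covariances govern the nonlinearity in the couplings. Their sum can be proportional to the number of edges at an arbitrary point of $\mathbb B$. At minima, it obeys the following two bounds.

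**Lemma 2.** *Consider any model, and let $R$ be the set of edges violated by some configuration. At every global minimum of $\mathcal F_B^{J,\theta}$,*
$$\sum_{(i,j)\notin R}|c_{ij}|\le N\log2+2\sum_{(i,j)\in R}|J_{ij}|.$$

**Lemma 3.** *Consider an attractive model with arbitrary fields. At every local minimum of $\mathcal F_B^{J,\theta}$, and for every $U\subseteq\mathbf X$,*
$$\sum_{(i,j):\,i,j\in U}c_{ij}\le\sum_{i\in U}v_i.\tag9$$
*Consequently, $\sum_{(i,j)}\min(w_i,w_j)\,c_{ij}\le\sum_iw_iv_i$ for all weights $w_i\ge0$.*

Lemma 3 is useful for couplings that are spread over many edges. For a vector $a\ge0$ of edge weights, let $W_i=\sum_ja_{ij}$. We call $a$ *$\delta$-diffuse* if $a_{ij}\le\delta\min(W_i,W_j)$ for all pairs. Every attractive model is diffuse apart from a sparse remainder:

**Lemma 4.** *Let $J\ge0$ and $0<\delta<1$. Then $J=a+b$ with $a,b\ge0$, where $a$ is $\delta$-diffuse and $|\mathbf E(b)|\le N/\delta$.*

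Let $\operatorname{cut}_a(U)$ be the total weight of the edges leaving $U$, and let $C_a(q)=\sum_{(i,j)}a_{ij}D_{ij}$. A cut sparsifier of a diffuse vector need not be diffuse, but it inherits the property that we need:

**Lemma 5.** *Let $a$ be $\delta$-diffuse. Let $a'\ge0$ satisfy $|\operatorname{cut}_{a'}(U)-\operatorname{cut}_a(U)|\le\delta\operatorname{cut}_a(U)$ for all $U$. Then $|C_{a'}-C_a|\le\delta C_a$ on $\mathbb B$. Moreover, let $q$ be a local minimum of the Bethe free energy of any attractive model on $\mathbf X$, with covariances $c_{ij}$. Then*
$$\sum_{(i,j)}a_{ij}c_{ij}\le\delta\,C_a(q),\qquad\sum_{(i,j)}a'_{ij}c_{ij}\le3\delta\,C_a(q).$$

### 3.3 MAIN RESULTS

We begin with deletion alone (Theorem 1). We then allow reweighting, first in general models (Theorem 2) and then in balanced models (Theorem 3, Corollaries 1 and 2). The lower bounds come last (Theorems 4 and 5).

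**Theorem 1.** *Let $J'$ arise from $J$ by deleting an arbitrary edge set $\tilde{\mathbf E}$. Put*
$$A=\max_x\Big|\sum_{(i,j)\in\tilde{\mathbf E}}J_{ij}x_ix_j\Big|,\qquad B=\sum_{(i,j)\in\tilde{\mathbf E}}\log\cosh J_{ij}.$$
*Then*
$$\max\{A,B\}\ \le\ \|\Delta\mathcal F_B(J,J')\|_{L^\infty}\ \le\ \min\Big\{A+B,\ \sum_{(i,j)\in\tilde{\mathbf E}}|J_{ij}|\Big\}.$$

If the deleted edges form a balanced graph, both bounds equal the deleted weight. For one edge, this is the norm computed in Theorem 1 of Leisenberger et al. (2022). In particular, no choice of deleted edges beats their bound in an attractive model. Reweighting does beat it, for couplings of any sign:

**Theorem 2.** *Let $J$ be arbitrary and $0<\varepsilon<1$.*

*(a) Some reweighted subgraph $J'$ with $O(N/\varepsilon^2+L/\varepsilon)$ edges satisfies $\|\Delta\mathcal F_B(J,J')\|_{L^\infty}\le\varepsilon L$.*

*(b) Some reweighted subgraph $J'$ with $O(N/\varepsilon^2+\phi/\varepsilon)$ edges satisfies $\operatorname{err}(J,J')\le\varepsilon L$.*

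Our central result is that, without frustration, the number of edges in (b) already achieves the stronger guarantee (6).

**Theorem 3.** *Let $J$ be balanced and $0<\varepsilon<1$. Then $J$ has an $\varepsilon$-Bethe sparsifier $J'$ with $O(N/\varepsilon^2)$ edges and $\|J'\|_1=\|J\|_1$, in which the remaining edges keep their signs. Moreover, for all $\beta\ge0$ and all $\theta$,*
$$\begin{aligned}G_{(1-\varepsilon)\beta J}&\le G_{\beta J'}&&\text{at every local minimum of }\mathcal F_B^{\beta J',\theta},\\G_{\beta J'}&\le G_{(1+\varepsilon)\beta J}&&\text{at every local minimum of }\mathcal F_B^{(1+\varepsilon)\beta J,\theta}.\end{aligned}\tag{10}$$

The theorem makes no assumption on the degrees, the size of the couplings, or the signs of the fields. The construction takes deterministic polynomial time. It consists of one linear program and one call to the algorithm of Batson et al. (2012).

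In additive terms, the error is bounded independently of the coupling strength:

**Corollary 1.** *Let $J$ be attractive and let $J'$ be as in Theorem 3. For all $\beta\ge0$ and all $\theta$,*
$$\Big|\log\frac{\mathcal Z_B(\beta J,\theta)}{\mathcal Z_B(\beta J',\theta)}\Big|\le\varepsilon\,\min\Big\{2\beta L,\ N\log2+\|\theta\|_1-\Big|\sum_i\theta_i\Big|\Big\}.$$
*In unidirectional models the error is thus at most $\varepsilon N\log2$.*

Since the guarantee holds for all fields at once, it also controls the output of BP:

**Corollary 2.** *In the setting of Corollary 1, suppose that $\theta_i\ge h>0$ for all $i$. Let $q$ and $q'$ be the marginals that BP reaches from the all-plus initialization on $(\beta J,\theta)$ and $(\beta J',\theta)$. Then, for every $\beta\ge0$,*
$$\frac1N\sum_i|q_i-q_i'|\le2\sqrt{\varepsilon/h}.$$

Complete graphs show that the edge counts are optimal. The conditions on $N$ and $L$ below say only that these counts are $O(N^2)$.

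**Theorem 4.** *Let $0<\varepsilon\le1/16$, $N\ge\varepsilon^{-2}$, $M=\binom N2$ and $0<L\le\varepsilon M$. Let $J^\pm$ be the complete graph with all couplings equal to $\pm L/M$.*

*(a) If $\|\Delta\mathcal F_B(J^+,J')\|_{L^\infty}\le\varepsilon L$, then $J'$ has $\Omega(N/\varepsilon^2+L/\varepsilon)$ edges.*

*(b) If $\operatorname{err}(J^-,J')\le\varepsilon L$, then $J'$ has $\Omega(N/\varepsilon^2+L/\varepsilon)$ edges. The frustration of $J^-$ lies between $L/3$ and $L$.*

*(c) Every $(\varepsilon/3)$-Bethe sparsifier $J'$ of $J^+$ has $\Omega(N/\varepsilon^2)$ edges.*

The term $N/\varepsilon^2$ is the known obstruction for cuts. The terms $L/\varepsilon$ and $\phi/\varepsilon$ come from the Bethe approximation itself. Part (a) also shows that, in attractive models, the Bethe partition function can need far fewer edges than the whole function $\mathcal F_B$.

Finally, balance is necessary in Theorem 3, for every connected model:

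**Theorem 5.** *Let $J$ be connected and frustrated, and let $0<\varepsilon<1$. Every $\varepsilon$-Bethe sparsifier of $J$ contains all edges of $J$.*

## 4 EXAMPLES

We compare the results with two simpler strategies: deleting the weakest edges, and using an ordinary cut sparsifier. The examples are analytic.

### 4.1 ATTRACTIVE MODELS

Take the complete graph with unit couplings and fields $\theta\ge0$. By (2) and evaluation at the all-plus corner, any attractive $J$ satisfies
$$0\le\log\mathcal Z_B(J,\theta)-\|J\|_1-\|\theta\|_1\le N\log2.$$
Keeping $k$ edges without reweighting therefore lowers $\log\mathcal Z_B$ by at least $\binom N2-k-N\log2$. For fixed $\varepsilon$ and $k=O(N/\varepsilon^2)$, this is of order $N^2$. Corollary 1 gives an error of at most $\varepsilon N\log2$.

An ordinary cut sparsifier does not have this guarantee. Replace a triangle with couplings $(1,1,\eta)$ by the path with couplings $(1+\frac\eta2,1+\frac\eta2,0)$. This preserves the total weight, and it preserves all cuts within a factor $1\pm\frac\eta2$.

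Now let $\theta=0$ and $\beta\to\infty$. On the path the Bethe approximation is exact, and $\Psi\to-\log2$. On the triangle, every limit of minimizers of (2) has $p_{ij}=0$ on all edges. The three mutual informations then cancel the three entropies, and $\Psi\to0$. On $N/3$ disjoint triangles the error tends to $(N/3)\log2$, however small $\eta>0$ is. Our construction avoids this by leaving the part $b$ of Lemma 4 untouched.

### 4.2 GENERAL MODELS

Deleting the weakest edge is optimal for one edge, but repeating this step can be far from optimal. Take two disjoint complete graphs on $n$ nodes each. The first has all couplings equal to $1/\sqrt n$. The second has couplings $\pm2/\sqrt n$ with independent uniform signs.

The $\binom n2$ weakest edges form the first graph. By Theorem 1, deleting them gives an error of order $n^{3/2}$. For the second graph, $B\le n$, and Hoeffding's inequality with a union bound gives $A\le2n$ with probability at least $1-2^{n+1}e^{-n}$. In that event, deleting the $\binom n2$ strongest edges costs at most $3n$.

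## 5 CONCLUSION

We have extended the single-edge analysis of the Bethe free energy difference to arbitrary edge sets. With reweighting, we have found the optimal order of the number of edges that must be kept. For the Bethe partition function the deciding parameter is frustration, and linearly many edges suffice in its absence.

Our guarantees compare the Bethe approximations of two models. They do not show that removing edges brings BP closer to the exact marginals, as Leisenberger et al. (2022) observed in experiments. We have also not optimized the constants, which matter on small graphs.

## APPENDIX A – PROOFS

### PROOF OF LEMMA 1

If $q_i$ or $q_j$ lies in $\{0,1\}$, the only table is the product table. Then $c_K=r_K=0$ and $D_{ij}=|q_i-q_j|$, and all claims follow. So let $0<q_i,q_j<1$.

(a) For the optimal table, put $s=\sqrt{P_{++}P_{--}}$ and $t=\sqrt{P_{+-}P_{-+}}$. Then $c_K=s^2-t^2$, and $s/t=e^{2K}$ by (4). Hence
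$$c_K=(s+t)^2\tanh K.$$
The inequality of arithmetic and geometric means gives $s+t\le\frac12$, with equality at $(\frac12,\frac12)$. Further,
$$\frac{c_K}{v_j}=\frac{P_{++}}{q_j}-\frac{P_{+-}}{1-q_j}$$
is a difference of two numbers in $(0,1)$. So $|c_K|<v_j$, and by symmetry $|c_K|<v_i$.

(b) Under any table, $\mathbb E[X_iX_j]=m_im_j+4(\xi_{ij}-q_iq_j)$. Thus
$$r_K=\max_{\xi_{ij}}\big(4K(\xi_{ij}-q_iq_j)-I_{ij}\big).$$
The product table gives $r_K\ge0$, and $I_{ij}\ge0$ gives $r_K\le4Kc_K$. Also $r_0=0$ and $\partial_Kr_K=4c_K$. Integrating the bound in (a) gives $r_K\le\log\cosh K$, with equality at $(\frac12,\frac12)$. Finally, $g_K\ge0$ by (3), and $g_K\le2|K|$ by (8).

(c) Assume $q_i\le q_j$. For $K>0$,
$$\partial_Kg_K=2(P_{+-}+P_{-+})=2(q_j-q_i)+4P_{+-}.$$
Differentiating the logarithm of (4) gives
$$\partial_Kc_K=4\big(P_{++}^{-1}+P_{+-}^{-1}+P_{-+}^{-1}+P_{--}^{-1}\big)^{-1}\le4P_{+-}.$$
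The claim follows by integration from $g_0=c_0=0$.

(d) The optimal table for $K\ge0$ has disagreement probability $D_{ij}-2c_K\ge0$. This gives the first inequality. Inserting the optimal table for $a+b$ into the definition of $g_b$ gives the second. Inserting the optimal table for $b$ into the definition of $g_{a+b}$ gives the third, since $c_b\ge0$. □

### PROOF OF LEMMA 2

After flipping variables, the edges outside $R$ are attractive. Let $q$ be a global minimum. By Lemma 1(b) and (c),
$$\mathcal F_B^{J,\theta}(q)+L\ge\sum_{(i,j)\notin R}\big(2J_{ij}|q_i-q_j|+c_{ij}\big)-\sum_i\theta_im_i-N\log2.$$
Draw $\tau$ uniformly from $[0,1]$, and let $y$ be the corner of $\mathbb B$ with $y_i=\mathbf 1[\tau<q_i]$. Then $\mathbb Ey_i=q_i$ and $\mathbb E|y_i-y_j|=|q_i-q_j|$. All entropies vanish at a corner, so
$$\mathbb E\,\mathcal F_B^{J,\theta}(y)+L\le\sum_{(i,j)\notin R}2J_{ij}|q_i-q_j|+2\sum_{(i,j)\in R}|J_{ij}|-\sum_i\theta_im_i.$$
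The claim follows from $\mathcal F_B^{J,\theta}(q)\le\mathbb E\,\mathcal F_B^{J,\theta}(y)$. □

### PROOF OF LEMMA 3

*The minimum is interior.* By Lemma 6 and (4),
$$\partial_{q_i}g_K=2K+\log\frac{1+\omega}{1+e^{4K}\omega},\qquad\omega=P_{-+}/P_{--}.$$
Hence $g_K$ is $2|K|$-Lipschitz in each argument, and by continuity this holds on the closed square. The term $-\mathcal S_i$ has inward slope $-\infty$ at $q_i\in\{0,1\}$. A local minimum $q$ therefore lies in the interior of $\mathbb B$, and the Hessian at $q$ is positive semidefinite.

*The quadratic form.* For each ordered pair put $\kappa_{ij}=c_{ij}/v_j$. By Lemma 1(a), $0\le\kappa_{ij}<1$. We evaluate the Hessian in the direction $(v_iz_i)_i$, using Lemma 6 and $-\mathcal S_i''=1/v_i$. This gives, for every $z\in\mathbb R^N$,
$$0\le\sum_iv_iz_i^2+\sum_{(i,j)\in\mathbf E(J)}Q_{ij},\qquad Q_{ij}=\frac{c_{ij}\big[z_i(\kappa_{ij}z_i-z_j)+z_j(\kappa_{ji}z_j-z_i)\big]}{1-\kappa_{ij}\kappa_{ji}}.\tag{11}$$

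*The test vector.* Let $z_j$ be the largest value of $\kappa_{i_0i_1}\kappa_{i_1i_2}\cdots\kappa_{i_{\ell-1}i_\ell}$ over all walks with $i_0\in U$ and $i_\ell=j$. Put $z_j=0$ if there is no such walk. All factors are less than one, so the maximum is attained, and $z=1$ on $U$. We make three observations.

1. On every edge, $z_j\ge\kappa_{ij}z_i$ and $z_i\ge\kappa_{ji}z_j$. Hence $Q_{ij}\le0$.

2. Let $j\notin U$ with $z_j>0$, and let $(i,j)$ be the last edge of an optimal walk. Then $z_j=\kappa_{ij}z_i<z_i$, and
$$Q_{ij}=-c_{ij}z_iz_j=-v_jz_j^2.$$
This cancels the term of node $j$ in (11). Different nodes select different edges, because $j$ is the endpoint with the smaller value of $z$. No selected edge lies inside $U$.

3. On an edge inside $U$,
$$Q_{ij}=-c_{ij}\,\frac{2-\kappa_{ij}-\kappa_{ji}}{1-\kappa_{ij}\kappa_{ji}}\le-c_{ij},$$
because $(1-\kappa_{ij})(1-\kappa_{ji})\ge0$.

Together with (11), these prove (9). For the weighted form, apply (9) to $U=\{i:w_i>s\}$ and integrate over $s\ge0$. □

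### PROOF OF LEMMA 4

The $\delta$-diffuse vectors with $0\le a\le J$ form a polytope that contains $0$. Let $a$ maximize $\|a\|_1$ over this polytope. Put $b=J-a$ and $Y=\{i:W_i=0\}$.

Let $(i,j)$ be an edge of $b$ with no endpoint in $Y$. Increasing $a_{ij}$ only relaxes the constraints of the other edges. By maximality, $a_{ij}=\delta W_i$ or $a_{ij}=\delta W_j$. A node $i\notin Y$ has at most $1/\delta$ edges of weight $\delta W_i$. So there are at most $(N-|Y|)/\delta$ edges of this kind.

It remains to show that at most $|Y|/\delta$ edges of $J$ touch $Y$. Suppose there are more, and start from the set of these edges. As long as some node of $Y$ has between $1$ and $1/\delta$ edges in the set, discard those edges. At most $|Y|/\delta$ edges are discarded, so a nonempty set $F$ remains. Every node of $Y$ that meets $F$ has more than $1/\delta$ edges in $F$.

The vector $a$ vanishes on $F$. Give all edges of $F$ a common small weight $\eta>0$. The constraints at nodes of $Y$ hold by the degree condition. The constraints at other nodes hold for small $\eta$, since $W_i>0$ there. This contradicts maximality. □

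### PROOF OF LEMMA 5

The value $C_a(q)$ is the expectation of $\operatorname{cut}_a(U)$ when each node $i$ joins $U$ independently with probability $q_i$. This gives $|C_{a'}-C_a|\le\delta C_a$.

By Lemma 3 and (7),
$$\sum_{(i,j)}\min(W_i,W_j)\,c_{ij}\le\sum_iW_iv_i=\sum_{(i,j)}a_{ij}(v_i+v_j)\le C_a(q).\tag{12}$$
Since $a$ is $\delta$-diffuse and $c_{ij}\ge0$, the bound for $a$ follows.

For $a'$, fix a node $j$ and a set $U\not\ni j$, and write $W(U)=\sum_{i\in U}W_i$. We have
$$2\sum_{i\in U}a'_{ij}=\operatorname{cut}_{a'}(\{j\})+\operatorname{cut}_{a'}(U)-\operatorname{cut}_{a'}(U\cup\{j\}),$$
and the same identity holds for $a$. Every set $S$ satisfies $\operatorname{cut}_a(S)\le W(S)$. Therefore
$$\sum_{i\in U}a'_{ij}\le\sum_{i\in U}a_{ij}+\delta\big(W_j+W(U)\big)\le\delta W_j+2\delta W(U).$$
Choosing $U=\{i\ne j:a'_{ij}>2\delta W_i\}$ yields
$$\sum_{i\ne j}(a'_{ij}-2\delta W_i)_+\le\delta W_j.\tag{13}$$

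Name the endpoints of each pair so that $W_i\le W_j$. Since $0\le c_{ij}\le v_j$,
$$a'_{ij}c_{ij}\le2\delta\min(W_i,W_j)\,c_{ij}+(a'_{ij}-2\delta W_i)_+\,v_j.$$
By (12) and (13), the sum over all pairs is at most $3\delta\sum_jW_jv_j\le3\delta C_a(q)$. □

### PROOF OF THEOREM 1

By (5) and (8),
$$\Delta\mathcal F_B(J,J')=-\sum_{(i,j)\in\tilde{\mathbf E}}J_{ij}m_im_j-\sum_{(i,j)\in\tilde{\mathbf E}}r_{ij}.$$
The first sum is affine in each $m_i$. Its largest absolute value is therefore $A$, attained at a corner, where the second sum vanishes. By Lemma 1(b), the second sum lies in $[0,B]$. It equals $B$ at the center of $\mathbb B$, where the first sum vanishes.

This proves the lower bound and the upper bound $A+B$. The other upper bound follows from $0\le g_K\le2|K|$. □

### PROOF OF THEOREM 2

Assume $L>0$. Let $k\ge40N/\varepsilon^2$ and $\lambda=L/k$. Call an edge *light* if $|J_{ij}|<\lambda$, and leave all other edges unchanged. Independently for each light edge, set $J'_{ij}=\lambda\operatorname{sign}J_{ij}$ with probability $|J_{ij}|/\lambda$, and $J'_{ij}=0$ otherwise. Then $\mathbb EJ'=J$ and $\mathbb E|\mathbf E(J')|\le k$.

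Let $R$ be the set of edges violated by a configuration that attains $\phi$. We claim that, with positive probability,
$$\max_x\Big|\sum_{(i,j)}(J'_{ij}-J_{ij})x_ix_j\Big|\le\frac{\varepsilon L}2,\qquad|\mathbf E(J')|\le3k,\qquad\sum_{(i,j)\in R}|J'_{ij}|\le3\phi.\tag{14}$$
For fixed $x$, the terms of the first sum are independent, centered, and bounded by $\lambda$. Their variances sum to at most $\lambda L$. By Bernstein's inequality and a union bound, the first condition fails with probability at most
$$2^{N+1}\exp\Big(-\frac{\varepsilon^2L^2/4}{2\lambda L(1+\varepsilon/6)}\Big)\le2^{N+1}e^{-\varepsilon^2k/10}\le4e^{-4}<0.1.$$
By Markov's inequality, each of the other two conditions fails with probability at most $1/3$. This proves the claim.

Fix $J'$ satisfying (14), and let $r'_{ij}$ be its remainders. By (8),
$$\Delta\mathcal F_B(J,J')=\sum_{(i,j)}(J'_{ij}-J_{ij})m_im_j+\sum_{\text{light}}r'_{ij}-\sum_{\text{light}}r_{ij}.\tag{15}$$
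The first sum is affine in each $m_i$, so its absolute value is at most $\varepsilon L/2$ on $\mathbb B$. The other two sums are nonnegative.

(a) Take $k=40N/\varepsilon^2+3L/\varepsilon$, so that $\lambda\le\varepsilon/3$. By Lemma 1(b), $r_K\le K^2/2$. Hence
$$\sum_{\text{light}}r_{ij}\le\frac{\lambda L}2,\qquad\sum_{\text{light}}r'_{ij}\le\frac{3k\lambda^2}2=\frac{3\lambda L}2.$$
Both are at most $\varepsilon L/2$, and (15) gives the claim.

(b) Take $k=40N/\varepsilon^2+52\phi/\varepsilon$ and fix $\theta$. Consider either of the two models at one of its own global minima $q$. Its light edges have strength at most $\lambda$. The chosen configuration violates only its edges in $R$, and these have total strength at most $3\phi$.

Outside $R$ we use $r_K\le4|Kc_K|$ and Lemma 2. On $R$ we use $r_K\le K^2/2$. The remainders of this model on the light edges then sum, at $q$, to at most
$$4\lambda(N\log2+6\phi)+\tfrac32\lambda\phi\le\lambda(3N+26\phi)\le\varepsilon L/2.$$
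By (15), the Bethe free energy of the other model at $q$ exceeds that of this model by at most $\varepsilon L$. Applying this to both models gives $\operatorname{err}(J,J')\le\varepsilon L$. □

### PROOF OF THEOREM 3

After flipping variables, $J\ge0$. Put $\delta=\varepsilon/7$ and split $J=a+b$ by Lemma 4.

Apply Theorem 6 to $a$ with $d=36/\delta^2$. Since $\big(\frac{1+\delta/6}{1-\delta/6}\big)^2\le1+\delta$, we obtain a reweighted subgraph $a''$ with at most $36N/\delta^2$ edges and
$$\operatorname{cut}_a\le\operatorname{cut}_{a''}\le(1+\delta)\operatorname{cut}_a.$$
Averaging over all node sets gives $\|a\|_1\le\|a''\|_1\le(1+\delta)\|a\|_1$. Let $a'$ be the multiple of $a''$ with $\|a'\|_1=\|a\|_1$. Then $a'$ satisfies the hypothesis of Lemma 5. We define
$$J'=a'+b.$$
This is a nonnegative reweighted subgraph of $J$ with at most $37N/\delta^2$ edges, and $\|J'\|_1=\|J\|_1$.

We now prove (10). The case $\beta=0$ is trivial. The hypotheses of Lemma 5 are unchanged if $a$ and $a'$ are multiplied by $\beta>0$, so it suffices to treat $\beta=1$.

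At a local minimum of $\mathcal F_B^{J',\theta}$, with covariances $c_{ij}$, we have
$$\begin{aligned}G_{J'}&\ge G_b+2C_{a'}-4\sum_{(i,j)}a'_{ij}c_{ij}&&\text{by Lemma 1(d)}\\&\ge G_b+2(1-7\delta)\,C_a&&\text{by Lemma 5}\\&\ge G_{b+(1-\varepsilon)a}\ \ge\ G_{(1-\varepsilon)J}&&\text{by Lemma 1(d).}\end{aligned}$$

At a local minimum of $\mathcal F_B^{(1+\varepsilon)J,\theta}$, now with the covariances of that model, the same lemmas give
$$\begin{aligned}G_{(1+\varepsilon)J}&\ge G_{(1+\varepsilon)b}+2(1+\varepsilon)\Big(C_a-2\sum_{(i,j)}a_{ij}c_{ij}\Big)\\&\ge G_b+2(1+\varepsilon)(1-2\delta)\,C_a\\&\ge G_b+2C_{a'}\ \ge\ G_{J'}.\end{aligned}$$
Here we used $(1+\varepsilon)(1-2\delta)\ge1+\varepsilon-4\delta\ge1+\delta$.

This proves (10). By (5),
$$\Psi(J,\theta)=\min_q\Big[G_J(q)-\sum_i(\theta_im_i+\mathcal S_i)\Big].$$
Applying each line of (10) at a global minimum therefore gives (6). □

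### PROOF OF COROLLARY 1

Fix $\theta$ and let $\gamma(\beta)=\Psi(\beta J,\theta)-\Psi(0,\theta)$. This function is concave with $\gamma(0)=0$. Hence
$$\gamma((1-\varepsilon)\beta)\ge(1-\varepsilon)\gamma(\beta),\qquad\gamma((1+\varepsilon)\beta)\le(1+\varepsilon)\gamma(\beta).$$
By (6) and $\|J'\|_1=\|J\|_1$, the error is at most $\varepsilon\gamma(\beta)$.

Lemma 1(b) gives $\gamma(\beta)\le2\beta L$. Evaluating at the two constant corners gives $\Psi(\beta J,\theta)\le-|\sum_i\theta_i|$. The second bound follows, because
$$-\Psi(0,\theta)=\sum_i\log(2\cosh\theta_i)\le N\log2+\|\theta\|_1.\qquad\square$$

### PROOF OF COROLLARY 2

We may assume $\varepsilon<h$, since otherwise the claim is trivial. For fields $\vartheta\ge0$, let $m(\vartheta)$ be the limit of the BP means on $(\beta J,\vartheta)$, and let $\Lambda(\vartheta)=\log\mathcal Z_B(\beta J,\vartheta)$. Define $m'$ and $\Lambda'$ likewise for $\beta J'$.

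By Theorem 7 and (5), $m(\vartheta)$ is a subgradient of the convex function $\Lambda$ at $\vartheta$. The same holds for $m'$ and $\Lambda'$. By Corollary 1, $|\Lambda-\Lambda'|\le\eta:=\varepsilon N\log2$ on nonnegative fields.

For $K\ge0$, the maps $s\mapsto\operatorname{artanh}(\tanh K\tanh s)$ and $s\mapsto\tanh s$ are nondecreasing and concave on $[0,\infty)$, and they vanish at $0$. Induction over the iterations (1) thus shows that, for $\rho\ge1$,
$$0\le\vartheta\le\rho\,\tilde\vartheta\quad\Longrightarrow\quad m(\vartheta)\le\rho\,m(\tilde\vartheta).$$
Let $0<t<h$ and $U\subseteq\mathbf X$. We have $\theta+t\mathbf 1_U\le(1+t/h)\theta$ and $(1-t/h)\theta\le\theta-t\mathbf 1_U$. As $m_i\le1$, it follows that
$$m_i(\theta+t\mathbf 1_U)\le m_i(\theta)+t/h,\qquad m_i(\theta-t\mathbf 1_U)\ge m_i(\theta)-t/h.$$

Take $U=\{i:m_i'(\theta)>m_i(\theta)\}$. Then
$$t\sum_{i\in U}m'_i(\theta)\le\Lambda'(\theta+t\mathbf 1_U)-\Lambda'(\theta)\le\Lambda(\theta+t\mathbf 1_U)-\Lambda(\theta)+2\eta\le t\sum_{i\in U}\Big(m_i(\theta)+\frac th\Big)+2\eta.$$
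The same argument applies to the complement of $U$, with the fields lowered by $t$. Adding the two bounds gives
$$\|m(\theta)-m'(\theta)\|_1\le Nt/h+4\eta/t.$$
For $t=\sqrt{\varepsilon h}$, the right side is $(1+4\log2)N\sqrt{\varepsilon/h}\le4N\sqrt{\varepsilon/h}$. Finally, $q-q'=(m-m')/2$. □

### PROOF OF THEOREM 4

Let $J$ denote the complete graph in question, and let $k=|\mathbf E(J')|$. A configuration has at most $N^2/4$ disagreeing pairs, so it violates at least $M-N^2/4\ge M/3$ edges of $J^-$. This gives the claim on the frustration.

*Step 1: the energies are close.* We show that in all three cases
$$\max_x\Big|\sum_{(i,j)}(J'_{ij}-J_{ij})x_ix_j\Big|\le\varepsilon L.\tag{16}$$
In case (a), evaluate $\Delta\mathcal F_B$ at the corners.

For the other cases, take the fields $\theta=tx$ with $t\to\infty$. For any couplings $\hat J$, the function $\mathcal F_B^{\hat J,0}$ is continuous on the compact box. Therefore
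$$\log\mathcal Z_B(\hat J,tx)-tN\to\sum_{(i,j)}\hat J_{ij}x_ix_j.$$
This settles case (b). In case (c), the limit of (6) with $\beta=1$ reads
$$\Big|\|J'\|_1-L-\sum_{(i,j)}(J'_{ij}-J_{ij})x_ix_j\Big|\le\frac\varepsilon3\Big(L-\sum_{(i,j)}J_{ij}x_ix_j\Big).$$
Averaging over $x$ gives $\big|\|J'\|_1-L\big|\le\varepsilon L/3$. The right side is at most $2\varepsilon L/3$, so (16) follows.

*Step 2: $k\ge N/(8192\,\varepsilon^2)$.* Let $H$ be the symmetric matrix with entries $J'_{ij}-J_{ij}$ and zero diagonal. Let $W=2L/N$, the absolute value of each row sum of $J$.

The form $u^\top Hu$ is affine in each coordinate, so (16) gives $|u^\top Hu|\le2\varepsilon L$ on $[-1,1]^N$. For sign vectors $x,y$, put $u=(x+y)/2$ and $w=(x-y)/2$. Then $x^\top Hy=u^\top Hu-w^\top Hw$. Hence
$$\|Hy\|_1\le4\varepsilon L=2\varepsilon NW\qquad\text{for all }y\in\{\pm1\}^N.\tag{17}$$
We average over $y$ and apply Lemma 7 to each row $H_i$. This gives
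$$\sum_i\|H_i\|_2\le2\sqrt2\,\varepsilon NW.\tag{18}$$

By (17) with $y=\mathbf 1$, at most $4\varepsilon N\le N/4$ rows of $H$ have a sum exceeding $W/2$ in absolute value. At most $N/2$ nodes have degree greater than $d=4k/N$ in $J'$. So at least $N/4$ nodes $i$ have degree at most $d$ and satisfy $|\sum_jJ'_{ij}|\ge W/2$.

If $d>(N-1)/4$, the claim follows from $N\ge\varepsilon^{-2}$. Otherwise, take such a node and sum $H_{ij}$ over its neighbors in $J'$. The result has absolute value at least
$$\frac W2-\frac{dW}{N-1}\ge\frac W4.$$
By Cauchy–Schwarz, $\|H_i\|_2\ge W/(4\sqrt d)$. Now (18) gives $d\ge1/(2048\,\varepsilon^2)$, as claimed. This completes case (c).

*Step 3: $k\ge L/(20\varepsilon)$ in cases (a) and (b).* Let $B'=\sum_{(i,j)}\log\cosh J'_{ij}$, and let $B$ be the same sum for $J$. Then $B\le L^2/(2M)\le\varepsilon L/2$.

In case (a), evaluation at the center gives $B'\le B+\varepsilon L$. In case (b), we use $\sum_{(i,j)}m_im_j\ge-N/2$. With (8) and Lemma 1(b), this yields
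$$N\log2+B'\le\log\mathcal Z_B(J',0)\le\log\mathcal Z_B(J^-,0)+\varepsilon L\le N\log2+\frac L{N-1}+B+\varepsilon L.$$
Since $N-1\ge2/\varepsilon$, both cases give $B'\le2\varepsilon L$.

On the other hand, (16) with $x=\mathbf 1$ gives $\|J'\|_1\ge L/2$. For $s\ge0$ we have $\log\cosh s\ge\frac25\min(s,s^2)$. Indeed, for $s\le1$ this follows from $\log\cosh s\ge s^2/2-s^4/12$, and for $s\ge1$ it then follows by convexity. Jensen's inequality gives
$$2\varepsilon L\ge B'\ge k\log\cosh\frac L{2k}\ge\min\Big\{\frac L5,\frac{L^2}{10k}\Big\}.$$
As $2\varepsilon<1/5$, we obtain $k\ge L/(20\varepsilon)$. Together with Step 2, this proves (a) and (b). □

### PROOF OF THEOREM 5

At the center of the box, $g_K=|K|-\log\cosh K\le\log2$. So any couplings $\hat J$ satisfy
$$\Psi(\hat J,0)\le\big(|\mathbf E(\hat J)|-N\big)\log2.\tag{19}$$

We show that $\beta J$ attains this bound as $\beta\to\infty$. Take minimizers of (2) for $(\beta J,0)$ along a sequence $\beta\to\infty$ on which they converge in the local polytope. By (19), they satisfy
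$$\sum_{(i,j)}2\beta|J_{ij}|\,p_{ij}\le|\mathbf E(J)|\log2.$$
The limit therefore has $p_{ij}=0$, and hence $m_i=\operatorname{sign}(J_{ij})\,m_j$, on every edge.

Since the graph is connected, all $|m_i|$ are equal in the limit. If they were nonzero, the configuration $x_i=\operatorname{sign}m_i$ would violate no edge, which frustration excludes. So $q_i=\frac12$ for all $i$. Together with $p_{ij}=0$, this gives $\mathcal S_i=I_{ij}=\log2$ for all nodes and edges.

The terms $2\beta|J_{ij}|p_{ij}$ are nonnegative, the entropies are continuous, and $\Psi(\beta J,0)$ is monotone in $\beta$. With (19), we conclude that
$$\lim_{\beta\to\infty}\Psi(\beta J,0)=\big(|\mathbf E(J)|-N\big)\log2.$$

If $J'$ is an $\varepsilon$-Bethe sparsifier, then (6) and (19) give
$$\Psi((1-\varepsilon)\beta J,0)\le\Psi(\beta J',0)\le\big(|\mathbf E(J')|-N\big)\log2.$$
Letting $\beta\to\infty$ yields $|\mathbf E(J')|\ge|\mathbf E(J)|$. □

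## APPENDIX B – RESULTS FROM RELATED WORK

**Lemma 6.** *Let $0<q_i,q_j<1$ and $T=v_iv_j-c_K^2$. In terms of the optimal table,*
$$\partial_{q_i}g_K=2K+\log\frac{(1-q_i)P_{+-}}{q_iP_{--}},\qquad\partial^2_{q_i}g_K=\frac{v_j}T-\frac1{v_i}=\frac{c_K^2}{v_iT},\qquad\partial_{q_i}\partial_{q_j}g_K=-\frac{c_K}T.$$

*Proof.* See Lemma 4 of Leisenberger et al. (2022), which builds on Welling and Teh (2001) and Weller and Jebara (2013). Their energy difference is $g_K-|K|$. □

**Lemma 7.** *If $y$ is uniform on $\{\pm1\}^N$ and $\alpha\in\mathbb R^N$, then $\mathbb E|\sum_j\alpha_jy_j|\ge\|\alpha\|_2/\sqrt2$.*

*Proof.* This is Khintchine's inequality with the constant of Szarek (1976). □

**Theorem 6.** *Let $a\ge0$ be edge weights on $N$ nodes and let $d>1$. There is a reweighted subgraph $a''\ge0$ with at most $\lceil d(N-1)\rceil$ edges such that, for all $y\in\mathbb R^N$,*
$$\sum_{(i,j)}a_{ij}(y_i-y_j)^2\le\sum_{(i,j)}a''_{ij}(y_i-y_j)^2\le\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2\sum_{(i,j)}a_{ij}(y_i-y_j)^2.$$
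*It can be found in deterministic polynomial time.*

*Proof.* See Theorem 1.1 of Batson et al. (2012). □

**Theorem 7.** *Let $J\ge0$ and $\theta\ge0$. From the all-plus initialization, the parallel iteration (1) converges, and the limiting marginals minimize $\mathcal F_B^{J,\theta}$ globally.*

*Proof.* The messages are nonnegative and decrease monotonically, so they converge to a fixed point. By Theorem 1.3 of Koehler (2019), the Bethe value of the iterates tends to the global optimum. □
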